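# A Short Proof That Mixed Cover Cuts Define Facets in Single Delay Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Delay Management Problem, one vehicle of a public transportation network is late, and we must decide which connecting vehicles wait for it. Dal Sasso, De Giovanni and Labbé (2019) associate a mixed cover cut with each path constraint of a formulation of this problem. They prove that, if the initial delay cannot be fully recovered along the path, the cut defines a facet of the convex hull of the mixed 0-1 set given by that single constraint. Their proof uses three technical lemmas and a lifting theorem. We prove the same statement from the triangle inequality for shortest paths and an explicit list of tight points, with no lifting. The reason is that the cut and the constraint have the same mixed 0-1 solutions. Under the same assumption, it also follows that the cut and the variable bounds describe the whole convex hull.

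*Key words:* Delay Management; Mixed 0-1 Knapsack Set; Facets; Coefficient Reduction

## Introduction

A journey by public transportation often includes a change of vehicle. When the first vehicle is late, the operator can hold the second one, which passes the delay on to other travelers, or let it leave, which forces the transferring passengers to wait for the next service. The *Delay Management Problem (DMP)* asks for the decisions that minimize the total delay of the passengers at their destinations. We consider the version with one known initial delay, fixed passenger routes, a common period for all lines and no capacity restrictions.

Integer programming models for DMP go back to Schöbel (2001). Heilporn et al. (2008) give two models with fewer variables, the second of which describes delay propagation by path constraints. De Giovanni et al. (2014) view each such constraint as a mixed 0-1 knapsack set, and obtain a facet when the passenger paths appearing in the constraint are all distinct. Dal Sasso et al. (2019) tighten the coefficients and remove the distinctness assumption. Their main polyhedral result (Proposition 4, in the numbering of their manuscript) is proved by identifying a minimal cover, checking the hypotheses of a lifting theorem of Marchand and Wolsey (1999), and computing the lifting coefficient. The case of one binary variable needs a separate argument. We know of no other proof of the result.

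The aim of this paper is to give a direct proof, using classical ideas. Lowering coefficients without changing the integer solutions is known as coefficient reduction (Bradley et al. 1974, Crowder et al. 1983, Savelsbergh 1994). The inequality it produces here is a continuous cover inequality in the sense of Marchand and Wolsey (1999). Up to scaling, it is also part of the standard linearization of a product of binary variables (Glover and Woolsey 1974). Our tight points are the usual ones for a minimal cover (Balas 1975), together with one more. Our contribution is to observe that one estimate, made arc by arc before repeated variables are collected, reduces the whole result to this elementary situation.

Section 1 defines the constraint and the cut. Section 2 proves the estimate, and Section 3 derives the facet result and the convex hull. Section 4 compares the two proofs. For completeness, Appendix A shows how the path constraints arise by projection; it is not used in Sections 2 and 3.

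## 1. Path constraints and mixed cover cuts

We recall the setting of Dal Sasso et al. (2019). The network is a finite acyclic digraph $(K, A^R\cup A^C)$. Nodes are arrivals of vehicles at stations, arcs in $A^R$ join consecutive arrivals of one vehicle, and arcs in $A^C$ are connections. A time $slack_{ij}\ge 0$ can be recovered on arc $(i,j)$, and the initial delay $D\ge 0$ occurs at node 1. A path $p$ has last node $v_p$ and arc set $A_p=A_p^R\cup A_p^C$. The set of passenger paths is $P$. For $p\in P$, the binary variable $z_p$ indicates that all connections of $p$ are maintained, and $u_p\ge 0$ is the final delay in that event.

Let $L_{1k}$ be the distance from node 1 to node $k$ with respect to the slacks, or $+\infty$ if $k$ is unreachable. The model coefficients are
$$
M_k=\max\{0,\,D-L_{1k}\},\qquad \sigma_{ij}=\min\{slack_{ij},\,M_i\}. \tag{1}
$$
In particular, $M_1=D$ and $0\le\sigma_{ij}\le M_i$.

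Fix a passenger path $p'$, a path $p$ from node 1 to $v_{p'}$ and, for each $(i,j)\in A_p^C$, a passenger path $q(i,j)$ containing that arc. The paths $q(i,j)$ may coincide with each other and with $p'$. These choices determine the path constraint
$$
u_{p'}\ \ge\ D-\sum_{(i,j)\in A_p^R}\sigma_{ij}-\sum_{(i,j)\in A_p^C}\big[\sigma_{ij}z_{q(i,j)}+M_i(1-z_{q(i,j)})\big]-M_{v_{p'}}(1-z_{p'}). \tag{2}
$$

Let $W$ be the set of paths $q(i,j)$ other than $p'$, and put
$$
N=W\cup\{p'\},\qquad \delta=D-\sum_{(i,j)\in A_p}\sigma_{ij}.
$$
The bracket in (2) equals $\sigma_{ij}+(M_i-\sigma_{ij})(1-z_{q(i,j)})$. Hence (2) reads
$$
u_{p'}\ \ge\ \delta-\sum_{w\in N}\gamma_w(1-z_w), \tag{3}
$$
where
$$
\gamma_{p'}=M_{v_p}+\sum_{(i,j):\,q(i,j)=p'}(M_i-\sigma_{ij}),\qquad
\gamma_w=\sum_{(i,j):\,q(i,j)=w}(M_i-\sigma_{ij})\quad\forall w\in W. \tag{4}
$$
The mixed 0-1 knapsack set of this constraint, denoted $Y^{fDMP'}$ by Dal Sasso et al. (2019), is
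$$
Y=\big\{(z,u_{p'})\in\{0,1\}^N\times\mathbb R_+ : \text{(3) holds}\big\}.
$$
For $\delta>0$, their mixed cover cut is
$$
z_{p'}+\sum_{w\in W}z_w\ \le\ |W|+\frac{u_{p'}}{D-\sum_{(i,j)\in A_p}\sigma_{ij}}. \tag{5}
$$
Multiplying by $\delta$ and rearranging, we can write it as
$$
u_{p'}\ \ge\ \delta-\sum_{w\in N}\delta\,(1-z_w). \tag{6}
$$
Thus the cut is constraint (3) with every $\gamma_w$ replaced by $\delta$.

## 2. Bounding the model coefficients

We begin with an example. Let the network be the single path $p$ = 1-2-3-4, with connection arcs $(1,2)$ and $(3,4)$, unit slacks and $D=10$. Then $(M_1,M_2,M_3,M_4)=(10,9,8,7)$ and $\delta=7$. For the passenger paths $w$ = 1-2-3 and $p'$ = 3-4, constraint (3) is
$$
u_{p'}\ge 7-14(1-z_{p'})-9(1-z_w).
$$
Setting either binary variable to 0 makes the constraint redundant, and this stays true if 14 and 9 are both lowered to 7. The following lemma shows that the coefficients are always large enough for such a reduction.

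**LEMMA 1.** *We have $M_{v_p}\ge\delta$, and $M_i-\sigma_{ij}\ge\delta$ for every $(i,j)\in A_p$.*

*Proof.* By (1) and the triangle inequality $L_{1j}\le L_{1i}+slack_{ij}$, every arc $(i,j)$ of $p$ satisfies
$$
M_i-\sigma_{ij}=\max\{0,\,M_i-slack_{ij}\}=\max\{0,\,D-L_{1i}-slack_{ij}\}\le M_j .
$$
So $M$ starts at $M_1=D$ and decreases by at most $\sigma_{ij}$ across each arc. At any node $k$ of $p$, therefore, $M_k$ is at least $D$ minus the sum of $\sigma$ over the arcs of $p$ before $k$. Taking $k=v_p$ gives the first claim. Taking $k=i$ and subtracting $\sigma_{ij}$ gives the second, since $\sigma\ge0$ on the remaining arcs. $\square$

## 3. Facets and convex hull

We write $\mathbf 1$ for the all-ones vector of $\mathbb R^N$ and $e_w$ for its unit vectors.

**PROPOSITION 1 (Dal Sasso et al. 2019).** *If $D>\sum_{(i,j)\in A_p}\sigma_{ij}$, then inequality (5) defines a facet of $\operatorname{conv}(Y)$.*

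*Proof.* By (4) and Lemma 1, each $\gamma_w$ is a nonempty sum of terms that are at least $\delta>0$, so $\gamma_w\ge\delta$. For binary $z$, the right-hand sides of (3) and (6) are therefore both equal to $\delta$ if $z=\mathbf 1$, and both nonpositive otherwise. Since $u_{p'}\ge0$,
$$
Y=\big\{(z,u_{p'})\in\{0,1\}^N\times\mathbb R_+ : \text{(6) holds}\big\}. \tag{7}
$$
In particular, the cut is valid. The $|N|+1$ points
$$
(\mathbf 1,\delta)\qquad\text{and}\qquad(\mathbf 1-e_w,0),\quad w\in N,
$$
satisfy (6) with equality, and so belong to $Y$. They are affinely independent, because subtracting the others from the first gives the linearly independent vectors $(e_w,\delta)$. Finally, $(\mathbf 1,\delta+1)\in Y$ satisfies (6) strictly. Hence $\operatorname{conv}(Y)$ has dimension $|N|+1$, and the cut defines a face of dimension $|N|$. $\square$

The argument includes the case $W=\emptyset$ and allows any repetitions among the passenger paths.

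Identity (7) says that $Y$ is the set of points with $z$ binary and $u_{p'}\ge\delta\prod_{w\in N}z_w$. The next statement is thus an instance of the known description of the convex envelope of a monomial (see, e.g., Crama 1993). We include the standard argument.

**PROPOSITION 2.** *If $D>\sum_{(i,j)\in A_p}\sigma_{ij}$, then*
$$
\operatorname{conv}(Y)=\big\{(z,u_{p'})\in[0,1]^N\times\mathbb R_+ : \text{(5) holds}\big\}.
$$

*Proof.* Let $Q$ be the pointed polyhedron on the right, which contains $Y$. Use the coordinates $(z,t)$, with $t=u_{p'}/\delta$. At a vertex of $Q$, there are $|N|+1$ linearly independent tight inequalities. At least $|N|$ of them are bounds, which fix $|N|$ coordinates at 0 or 1. The last coordinate is fixed by a bound or by the equation $\sum_{w\in N}z_w-t=|W|$, so it is an integer too. By (7), every vertex lies in $Y$. The only recession direction of $Q$ increases $u_{p'}$ alone, and this preserves membership in $Y$. Hence $Q=\operatorname{conv}(Y)$. $\square$

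If instead $\delta\le0$, then (3) follows from the variable bounds, since all $\gamma_w\ge0$. In that case $\operatorname{conv}(Y)=[0,1]^N\times\mathbb R_+$.

## 4. Conclusions

We have proved the facet result of Dal Sasso et al. (2019) under its original hypothesis. The two proofs rest on the same property of the network. The bound $M_{v_p}\ge\delta$ is their Lemma 1, and the inequalities $\gamma_w\ge\delta$ are equivalent to the minimality of the cover in their Lemma 2. Here both come from one telescoping estimate, which needs no case analysis because it concerns single arcs rather than the collected coefficients.

The other steps of the earlier proof are no longer needed: the upper bounds on $\gamma_w$ in their Lemma 3, the facet of the restriction $u_{p'}=0$, the lifting theorem, the computation of the lifting coefficient, and the separate treatment of $W=\emptyset$.

Like the original result, our propositions concern one path constraint and make no claim about facets of the full DMP polyhedron. Proposition 2 shows that the mixed cover cuts exhaust what can be derived from a single path constraint and the domains of its variables. Any further cut must use more of the model.

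## Appendix A: Obtaining the path constraints by projection

Let $c_p$ be the number of passengers on $p\in P$, and let $T$ be the period. Model MILP1′ of Dal Sasso et al. (2019) has a delay variable $d_k\ge0$ for each node. It minimizes $\sum_{p\in P}c_p[(1-z_p)T+u_p]$ over $z\in\{0,1\}^P$, $u\ge0$ and $d\geq 0$, subject to
$$
\begin{aligned}
d_1&\ge D, &&&&\text{(8a)}\\
d_j&\ge d_i-\sigma_{ij} &&\forall (i,j)\in A^R, &&\text{(8b)}\\
d_j&\ge d_i-\sigma_{ij}z_p-M_i(1-z_p) &&\forall p\in P,\ (i,j)\in A_p^C, &&\text{(8c)}\\
u_p&\ge d_{v_p}-M_{v_p}(1-z_p) &&\forall p\in P. &&\text{(8d)}
\end{aligned}
$$

Let $H$ be the subgraph formed by $A^R$ and the connection arcs that lie on passenger paths. There is at most one path $\hat p_k$ from 1 to $k$ without connection arcs. Let $\Theta_k$ be its $\sigma$-length, or $+\infty$ if it does not exist. The set $\Pi_k$ consists of $\hat p_k$, if it exists, and of all paths $p$ from 1 to $k$ in $H$ with $\sum_{(i,j)\in A_p^R}\sigma_{ij}<\Theta_k$. Model MILP2′ drops the variables $d$ and replaces (8a)–(8d) by (2), for all $p'\in P$, all $p\in\Pi_{v_{p'}}$ and all choices of the paths $q(i,j)$.

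The proof below restates the elimination argument of Heilporn et al. (2008) and Dal Sasso et al. (2019) in terms of shortest paths.

**PROPOSITION 3 (Dal Sasso et al. 2019).** *A pair $(z,u)\in[0,1]^P\times\mathbb R_+^P$ satisfies the path constraints of MILP2′ if and only if (8a)–(8d) hold for some $d\ge0$. Hence the two models have the same optimal value, and so do their linear relaxations.*

*Proof.* Fix $(z,u)$. Give each arc of $A^R$ the length $l_{ij}=\sigma_{ij}$, and each connection arc of $H$ the length
$$
l_{ij}=\min_{q\in P:\,(i,j)\in A_q^C}\{\sigma_{ij}z_q+M_i(1-z_q)\}\ \ge 0 .
$$
Let $\lambda_k$ be the resulting distance from 1 to $k$ in $H$. Constraints (8b) and (8c) say that $d_j\ge d_i-l_{ij}$ on $H$. Summing along a shortest path shows that every nonnegative solution of (8a)–(8c) satisfies $d_k\ge d_k^*:=\max\{0,D-\lambda_k\}$. By the triangle inequality, $d^*$ is itself such a solution. A feasible $d$ therefore exists exactly when $d^*$ satisfies (8d). Since $u_{p'}+M_{v_{p'}}(1-z_{p'})\ge0$, this means
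$$
u_{p'}\ge D-\lambda_{v_{p'}}-M_{v_{p'}}(1-z_{p'})\qquad\forall p'\in P. \tag{9}
$$

For fixed $p'$ and $p$, the strongest constraint (2) is (9) with the $l$-length of $p$ in place of $\lambda_{v_{p'}}$. It remains to check that $\Pi_k$ contains a shortest path whenever $k$ is reachable in $H$. A path from 1 to $k$ in $H$ that is not in $\Pi_k$ has length at least $\Theta_k$. Then $\Theta_k$ is finite, and $\hat p_k\in\Pi_k$ is no longer than that path. $\square$
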